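# Sui's Conjugate Gradient Method Has a Worst-Case Exponent of Order $L^{-1/12}$ on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence results for Sui's sufficient descent conjugate gradient method, with its Armijo search, can be strengthened for convex functions that have a minimizer. For $L$-Lipschitz gradients with $L$ large, the worst-case error after $k$ iterations, over all dimensions and relative to the squared initial distance, is $k^{-\Theta(L^{-1/12})}$ up to factors independent of $k$. In four variables, reaching a fixed accuracy can take a number of iterations exponential in a power of $L$. If the gradient is only Hölder continuous, even with every exponent below one, the method can fail to minimize the function. These results hold for every choice of the line search parameters.

**Keywords:** Conjugate gradient method; Armijo line search; Convex minimization; Lower bound

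## I. INTRODUCTION

We study the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

for a differentiable function $f$, and line search iterations

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

Write $g_k=\nabla f(x_k)$, and let $\theta_k\in[0,\pi]$ be the angle between $g_k$ and $g_{k-1}$. A classical conjugate gradient method takes $d_k=-g_k+\beta_kd_{k-1}$. Wei, Yao and Liu [2] and Zhang [3] proposed, respectively,

$$\beta_k^{WYL}=(1-\cos\theta_k)\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{Z}=(1-|\cos\theta_k|)\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

Sui [1] changed the denominator of $\beta_k^Z$ and replaced $d_{k-1}$ by the part of $g_{k-1}$ orthogonal to $g_k$. The resulting direction always satisfies $g_k^Td_k=-\|g_k\|^2$. Two results are given in [1] for an Armijo search and a function bounded below: cluster points are stationary if the gradient is uniformly continuous, and $g_k\to0$ if it is Lipschitz continuous.

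For a convex function with a minimizer one expects more. Steepest descent with an Armijo search then converges to a minimizer, without bounded level sets or a Lipschitz gradient [4, 5]. With a Lipschitz gradient its error is $O(1/k)$.

We show that Sui's method has neither property. Let $W_L(k)$ be the supremum of

$$\frac{f(x_k)-f(x_*)}{\|x_0-x_*\|^2}$$

over all dimensions, all convex $f$ with $L$-Lipschitz gradient and a minimizer $x_*$, and all $x_0\ne x_*$. Theorems 1 and 2 give, for all large $L$ and all $k\ge1$,

$$\tfrac1{16}\,k^{-C_2L^{-1/12}}\le W_L(k)\le L\,k^{-C_1L^{-1/12}},$$

where $C_1,C_2>0$ depend only on the line search parameters. Theorem 3 gives an exponential iteration count in $R^4$. Theorem 4 gives a convex function on $R^4$ with a uniformly continuous gradient and a minimizer, on which the function values do not approach the minimum.

We know of no published lower bound for this method. Among the closest examples for other methods, Bolte and Pauwels [6] obtain bounded nonconvergent iterates for steepest descent with exact line search on a smooth convex function; there the values still tend to the minimum. Asl and Overton [7] obtain failure of an Armijo–Wolfe gradient method through zigzagging on a nonsmooth convex function. In [8, 9] the gradient carries a relative error chosen by an adversary, whereas here all gradients are exact. Prescribing a periodic pattern of gradients and fitting the function afterwards is a known technique; see Powell [10] and Goujaud, Dieuleveut and Taylor [11]. Our fitting lemma is a variant of the convex interpolation theorems in [12, 13].

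## II. ALGORITHM AND ITS RATE OF CONVERGENCE

We use two assumptions.

**A1:** $f$ is convex and differentiable on $R^n$ and has a minimizer $x_*$.

**A2:** $\nabla f$ is Lipschitz continuous on $R^n$ with constant $L\ge2$.

Let $P_g$ be the orthogonal projection onto $g^\perp$. The method of [1] can be written as follows.

**Algorithm 1**

Step 0: Choose $x_0\in R^n$ and $\gamma,\rho\in(0,1)$. Put $k=0$.

Step 1: Stop if $g_k=0$.

Step 2: Put $d_0=-g_0$ and, for $k\ge1$,

$$d_k=-g_k+\beta_kP_{g_k}g_{k-1},\qquad \beta_k=\frac{1-|\cos\theta_k|}{1+|g_k^Td_{k-1}|/\|g_k\|^2}. \tag{3}$$

Step 3: With $s_k=\|g_k\|^2/\|d_k\|^2$, let $\alpha_k$ be the first of $s_k,s_k\rho,s_k\rho^2,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le f(x_k)-\gamma\alpha\|g_k\|^2. \tag{4}$$

Apply (2), increase $k$ by one and return to Step 1.

If the algorithm stops, later iterates are taken equal to the last one, and sums run over the iterations performed. We write

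$$G_k=\|g_k\|,\qquad w_k=x_{k+1}-x_k,\qquad D_k=-g_k^Tw_k=\alpha_kG_k^2,$$

$$\Delta_k=f(x_k)-f(x_*),\qquad R_k=\|x_k-x_*\|.$$

The positive constants $A_i$, $C_i$ and $L_0$ depend only on $\gamma$ and $\rho$.

**Lemma 1** Under A1 and A2, for every $j\ge0$,

$$\sum_{k\ge j}D_k\le\Delta_j/\gamma,\qquad \sum_{k\ge j}G_k^2\le A_1L\Delta_j.$$

**Proof:** The first bound follows from (4). By A2, (4) holds whenever $\alpha\le2(1-\gamma)s_k/L$. Hence $\alpha_k\ge\omega s_k$ with $\omega=2\rho(1-\gamma)/L$. Since $0\le\beta_k\le1$, for $k\ge1$ we get

$$D_k\ge\frac{\omega G_k^4}{G_k^2+G_{k-1}^2}\ge\frac\omega4\,(3G_k^2-G_{k-1}^2).$$

Summing over $k>j$ gives $\sum_{k>j}G_k^2\le2\Delta_j/(\gamma\omega)+G_j^2/2$. Finally, $G_j^2\le2L\Delta_j$. ∎

The next lemma is the source of the number 12.

**Lemma 2** Under A1, for every $T\ge4$ and $k\ge2$,

$$G_k\|w_k\|\le2TD_k+D_{k-1}+256\,T^{-11}G_{k-2}^2.$$

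**Proof:** Put $\theta=\theta_k$, $K=G_{k-1}/G_k$ and $\chi=\beta_kK\sin\theta$. Then $\|d_k\|=G_k\sqrt{1+\chi^2}$, so

$$G_k\|w_k\|=D_k\sqrt{1+\chi^2}.$$

This settles the case $\chi\le T$. Suppose $\chi>T$.

Convexity and descent give $g_{k-1}^T(w_{k-1}+w_k)\le0$, that is,

$$D_{k-1}\ge g_{k-1}^Tw_k=D_kK(\chi\sin\theta-\cos\theta).$$

If $\cos\theta\le\frac12\chi\sin\theta$, then $K\sin\theta\ge\chi$ yields $D_{k-1}\ge\frac12\chi^2D_k$. Thus $G_k\|w_k\|\le2\chi D_k\le D_{k-1}$.

Otherwise $0<\theta<2/\chi<1/2$, and (3) gives

$$1+\frac{|g_k^Td_{k-1}|}{G_k^2}=\frac{K(1-\cos\theta)\sin\theta}{\chi}\le\frac{4K}{\chi^4}.$$

Hence $K\ge\chi^4/4$ and $|g_k^Td_{k-1}|\le KG_k^2/64$. On the other hand,

$$g_k^Td_{k-1}=-KG_k^2\cos\theta+\beta_{k-1}(P_{g_{k-1}}g_k)^Tg_{k-2}.$$

As $\cos\theta\ge7/8$, it follows that $G_kG_{k-2}\sin\theta\ge KG_k^2/2$. Therefore $G_{k-2}\ge\chi^5G_k/16$. Since $\|w_k\|\le s_k\|d_k\|\le G_k/\chi$, we obtain $G_k\|w_k\|\le256\chi^{-11}G_{k-2}^2$. ∎

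**Theorem 1** For all $L\ge2$ and $k\ge1$, we have $W_L(k)\le L\,k^{-C_1L^{-1/12}}$.

**Proof:** Lemmas 1 and 2 with $T=4L^{1/12}$ give

$$\sum_{k\ge j+2}G_k\|w_k\|\le A_2L^{1/12}\Delta_j. \tag{5}$$

From $\|w_k\|\le G_k\le LR_k$ and $\Delta_k\le G_kR_k$ we get

$$R_{k+1}\le(1+L)R_k,\qquad R_{k+1}\le\Big(1+\frac{G_k\|w_k\|}{\Delta_k}\Big)R_k. \tag{6}$$

For $m\ge1$, let phase $m$ consist of the indices with $2^{-m-1}LR_0^2<\Delta_k\le2^{-m}LR_0^2$. The phases are consecutive and cover all indices with $\Delta_k>0$.

Suppose phase $m$ is nonempty and starts at $j$. Then $\Delta_k\ge\Delta_j/2$ throughout it. Apply the first bound of (6) to its first two steps, and the second bound with (5) to the others. During the phase, $R_k$ grows by a factor of at most

$$E=(1+L)^2\exp(2A_2L^{1/12}).$$

Thus in phase $m$ we have $R_k\le E^mR_0$ and $G_k\ge\Delta_j/(2E^mR_0)$. By Lemma 1, the phase has at most

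$$4A_1LE^{2m}R_0^2/\Delta_j\le8A_1(2E^2)^m$$

indices. Summing over phases, an index $k$ in phase $m$ satisfies $k\le\exp(A_3L^{1/12}m)$. Together with $\Delta_k\le2^{-m}LR_0^2$, this proves the theorem with $C_1=(\ln2)/A_3$. ∎

**Remark 1** The first trial step is at most one, so Algorithm 1 is not invariant under multiplying $f$ by a constant. This alone does not affect the exponent. If $\beta_k$ is replaced by zero, then $R_{k+1}^2\le R_k^2+D_k$ and $\Delta_k-\Delta_{k+1}\ge\gamma\omega\Delta_k^2/R_k^2$, which give $\Delta_k=O(L^2R_0^2/k)$.

## III. WORST-CASE PROBLEMS

We first prescribe triples $(x_k,g_k,f_k)$ and then find a function that *interpolates* them, meaning $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Call $f_j+g_j^T(x-x_j)$ the *plane* of triple $j$, and define the *gap*

$$Q_{jk}=f_k-f_j-g_j^T(x_k-x_j).$$

**Lemma 3** Let $\psi$ be differentiable and strictly convex on $R^n$, and put $V(g,g')=\psi(g)-\psi(g')-\nabla\psi(g')^T(g-g')$. Suppose that the $g_k$ are bounded and $Q_{jk}\ge V(g_j,g_k)$ for all $j,k$. Then the triples are interpolated by a differentiable convex $f$ with bounded gradient such that, for $g=\nabla f(x)$ and $g'=\nabla f(x')$,

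$$(x-x')^T(g-g')\ge(\nabla\psi(g)-\nabla\psi(g'))^T(g-g'). \tag{7}$$

In particular, $\psi(g)=\|g\|^2/(2L)$ gives an $L$-Lipschitz gradient.

**Proof:** Take a closed ball containing all $g_k$. On it put

$$\Phi(g)=\sup_k\{x_k^Tg-f_k+V(g,g_k)\},$$

and put $\Phi=+\infty$ outside. Then $\Phi-\psi$ is closed and convex, and the hypothesis gives $\Phi(g_j)=x_j^Tg_j-f_j$.

Let $f(x)=\max_g\{x^Tg-\Phi(g)\}$. The maximizer exists and is unique, so it equals $\nabla f(x)$. At $x_j$ the maximum is $f_j$, attained at $g_j$. Finally, $x-\nabla\psi(g)$ is a subgradient of $\Phi-\psi$ at $g=\nabla f(x)$. Monotonicity of subgradients gives (7). ∎

### A periodic run

We construct a zigzag whose overall direction is almost orthogonal to all its gradients. Fix positive numbers with

$$\zeta^2=(1-\gamma)/8,\qquad \xi^2=1-\zeta^2,\qquad \gamma<\gamma'<\min\{1,\gamma/\rho\}.$$

Let $\eta>0$ be sufficiently small in terms of $\gamma$ and $\rho$. The constants in $O(\cdot)$ and $\asymp$ depend on $\gamma$ and $\rho$ only, and **not** on $\eta$. Take parameters

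$$1/\eta\le Y\le T,\qquad H=YT^6.$$

We work in $R^n$, $n\ge4$, with basis $e_i$ and coordinates $x^{(i)}$. Let $S$ change the signs of coordinates 2 and 4. For $B\in[T^5,3T^5]$, to be chosen below, put

$$p=\xi e_1+\zeta e_2,\qquad q=\frac{e_3+e_4}{\sqrt2},\qquad y=\frac{e_2}{\zeta}+Y(e_3-e_4)-\frac qB,\qquad M=\frac{B(1+TB)}{B-T}-1,$$

$$u=p-\frac qB+\frac M\eta\,y,\qquad c=p-\frac qB+My,\qquad b=p+Bq,\qquad a=p+Tq.$$

The vectors $p,q$ are orthonormal, $p^Ty=1$, $q^Ty=-1/B$ and $M\asymp T^6$. Hence

$$b^Tu=b^Tc=0,\quad a^Tc=a^Tb,\quad \|u\|\asymp H/\eta,\quad\|c\|\asymp H,\quad\|b\|\asymp T^5,\quad\|a\|\asymp T. \tag{8}$$

Each $g\in\{u,c,b,a\}$ satisfies

$$g^{(1)}=\xi,\qquad g^{(2)}\ge\zeta,\qquad g^{(3)}\ge T/2,\qquad g^{(2)}=O(g^{(3)}/Y). \tag{9}$$

A *round* consists of four iterations with gradients $u,c,b,a$, in this order. It either starts the algorithm or follows an iteration whose gradient has norm at most $8T$.

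By (3), $d_u=-u+O(T)$. Since $P_cu=P_c(u-c/\eta)=O(1/\eta)$, also $d_c=-c+O(T)$. Moreover $d_c$ lies in the span of $u$ and $c$, so $b^Td_c=0$. Now (3) and (8) give exactly

$$d_b=c-b,\qquad a^Td_b=0,\qquad d_a=-a+\chi(q-Tp),$$

where

$$\chi=\big(1-\cos(\arctan B-\arctan T)\big)\frac{B-T}{1+T^2}=\frac{B}{2T^4}\big(1+O(1/T)\big).$$

In particular, $d_b$ and $d_a$ do not depend on what preceded the round.

We prescribe the steps $w_g=\sigma_g\|g\|^2d_g/\|d_g\|^2$. Here $\sigma_a=1$, while $\sigma_u=\sigma_c$ and $\sigma_b$ are the largest integer powers of $\rho$ not exceeding $\eta^3H^{-2}$ and $\eta^4T^{-10}$, respectively. These numbers do not depend on $B$. Then

$$\|w_u\|\asymp\eta^2/H,\qquad\|w_c\|\asymp\eta^3/H,\qquad\|w_b\|\asymp\eta^4/H, \tag{10}$$

$$w_a=-\lambda p+\tau q,\qquad\tau=\frac{\chi-T}{1+\chi^2},\qquad\lambda=1-\chi\tau.$$

A *run* consists of rounds $l=0,1,2,\dots$, where round $l$ has the gradients $S^lu,S^lc,S^lb,S^la$. Let $\bar w_g$ be the steps of a round preceded by the gradient $Sa$ and the direction $Sd_a$. Formula (3) commutes with $S$, so every round $l\ge1$ has the steps $S^l\bar w_g$.

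Let $o_l$ be the point of round $l$ with gradient $S^la$, and place $o_0$ at the origin. Then

$$o_{l+1}=o_l+S^lt,\qquad t=w_a+S(\bar w_u+\bar w_c+\bar w_b).$$

The number $t^{(3)}=\tau/\sqrt2+O(\eta^2/H)$ is continuous in $B$. We have $-\tau\asymp1/T$ at $B=T^5$ and $\tau\asymp1/T$ at $B=3T^5$. **Choose $B$ so that $t^{(3)}=0$.** Then

$$\tau=O(\eta^2/H),\qquad\lambda=1+O(\eta),\qquad t=-\lambda p+O(\eta^2/H).$$

With $h=-t^{(1)}=\xi+O(\eta)<1$, we have exactly $o_{l+2}=o_l-2he_1$. Let $\pi_l\in\{0,1\}$ be the parity of $l$. Uniformly in $l$, every point of round $l$ has the form

$$x=-lh\,e_1-\pi_l\lambda\zeta\,e_2+O(\eta^2/H). \tag{11}$$

To assign function values, put

$$E_u=\sigma_u\|u\|^2\asymp\eta,\qquad E_c=\sigma_c\|c\|^2\asymp\eta^3,\qquad E_b=-b^Tw_b\asymp\eta^4T^{10}/H^2,\qquad E_a=0,$$

$$\phi_{l,g}(x)=-lh\xi+(S^lg)^T(x-o_l)-(1-\gamma')E_g.$$

The point $x$ of round $l$ with gradient $S^lg$ receives the value $\phi_{l,g}(x)$, which is $-lh\xi+O(\eta)$. Thus $\phi_{l,g}$ is its plane. By (9) we have $\phi_{l+2,g}=\phi_{l,g}$, and by (11), for all $x$,

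$$\phi_{l,g}(x)=\xi x^{(1)}+g^{(3)}x^{(3)}+(-1)^l\big[g^{(2)}(x^{(2)}+\pi_l\lambda\zeta)+g^{(4)}x^{(4)}\big]+O(\eta). \tag{12}$$

**Lemma 4**

(i) Any two triples of a run satisfy $Q_{jk}\ge\eta^5\|g_j-g_k\|^2/H^2$.

(ii) For every differentiable convex function interpolating the run, Step 3 selects the prescribed steps. The last step of a round is still selected if the value at its end point is raised by $\zeta^2+O(\eta)$.

**Proof:** Suppose that the two triples lie in rounds of opposite parity. By (9), (11) and (12), the gap is at least $\lambda\zeta^2-O(\eta)\ge\zeta^2/2$. All gradients have norm $O(H/\eta)$, so (i) holds in this case.

For equal parity, since $\phi_{l+2,g}=\phi_{l,g}$, it suffices to compare the four planes and four points of a single round. After an isometry and a shift of values, these are $\phi_g(x)=g^Tx-(1-\gamma')E_g$ and

$$x_a=0,\qquad x_b=-w_b,\qquad x_c=x_b-w_c,\qquad x_u=x_c-w_u.$$

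Let $g$ precede $g'$ in the order $u,c,b,a$. Then $-g^Tw_g=(1+O(\eta))E_g$, and

$$g^Tx_{g'},\quad g'^Tx_g,\quad g'^Tx_{g'},\quad E_{g'}\qquad\text{are all }O(\eta E_g). \tag{13}$$

Indeed, by (8) and (10) they are $O(\eta^2)$ for $g=u$ and $O(\eta^4)$ for $g=c$. For $g=b$ they vanish. Consequently

$$\phi_g(x_g)=(\gamma'+O(\eta))E_g,\qquad\phi_g(x_{g'})=-(1-\gamma'+O(\eta))E_g,$$

while $\phi_{g'}(x_g)$ and $\phi_{g'}(x_{g'})$ are $O(\eta E_g)$. Both gaps are therefore of order $E_g$. In each case $\eta^4\|g-g'\|^2/H^2=O(E_g)$, which proves (i).

For (ii), let $g\ne a$, let $g'$ be the next gradient, and put $D=-g^Tw_g$. The prescribed step decreases $f$ by $(\gamma'+O(\eta))D>\gamma D$, so it satisfies (4). An earlier trial step is $rw_g$ with $r\ge1/\rho$. By (13), $g'^Tw_g=O(\eta D)$. Convexity at $x_{g'}$ then gives

$$f(x_g)-f(x_g+rw_g)\le(\gamma'+O(\eta)r)D\le(\rho\gamma'+O(\eta))\,rD<\gamma rD.$$

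So every earlier trial is rejected.

The step $w_a$ is the first trial, and $-a^Tw_a=\lambda-T\tau=1+O(\eta)$. Even with the raised value, it decreases $f$ by $1-2\zeta^2+O(\eta)$. It is accepted because $1-2\zeta^2>\gamma$. ∎

### Joining runs

We now lay runs along a polygon that leads away from the minimizer. Let $1\le I\le\infty$ and $R\ge1$. Take unit vectors $v_0$ and $v_i,n_i$ $(1\le i\le I)$ in $R^m$ with $n_i^Tv_i=0$ and $n_i^Tv_{i-1}>0$, and positive numbers $\delta_i,T_i$. Put

$$\varepsilon_i=\frac{\delta_i}{2^iR},\qquad Y_i=\frac1{\eta\,n_i^Tv_{i-1}},\qquad H_i=Y_iT_i^6,\qquad\Sigma_i=\sum_{r\ge i}\delta_r.$$

We require the following for all $i\ge1$, whenever the terms are defined.

**B1:** For $r>i$, $v_i^Tv_r\ge2^{i-r}$ and $n_i^Tv_r\le0$. For $r<i$, $n_i^Tv_r\ge0$.

**B2:** $\varepsilon_1\le1$, $\ \varepsilon_i/4\le\varepsilon_{i+1}\le\varepsilon_i/2$, $\ T_i\le T_{i+1}$ and $H_i\le H_{i+1}\le2H_i$.

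**B3:** $T_i\ge Y_i$ and $T_i\delta_i\ge Y_i(1+\Sigma_i)$.

**Lemma 5** Under B1–B3 there is a list of triples in $R^{m+2}$, divided into consecutive finite stages $1\le i\le I$, with the following properties. We adjoin $(x_*,g_*,f_*)=(0,0,0)$ and regard it as later than every stage.

(i) $\|x_0\|\le2R$, and $f_k\ge1$ for all $k\ne*$. Stage $i$ has more than $2^i$ triples.

(ii) If $i$ is the earlier of the stages of $j$ and $k$, then

$$\|g_j\|,\|g_k\|\le\varepsilon_iH_i/\eta^2,\qquad Q_{jk}\ge\eta^5\|g_j-g_k\|^2/H_i^2.$$

(iii) On any differentiable convex function interpolating the triples, Algorithm 1 started at $x_0$ generates the listed points.

**Proof:** Stage $i$ is the beginning of a run with parameters $T_i,Y_i$; write $h_i,\lambda_i$ for its $h,\lambda$. Position it by an isometry that sends $e_1$ to $-v_i$, $e_3$ to $n_i$, and $e_2,e_4$ to the two additional coordinate vectors. Multiply steps and gradients by $\varepsilon_i$ and values by $\varepsilon_i^2$. Algorithm 1 commutes with these operations.

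Keep $N_i$ rounds, where $N_i$ is the least even integer with $\Lambda_i:=N_i\varepsilon_ih_i\ge2^iR$. Then $N_i\ge2^i$ and $\Lambda_i\le2^{i+1}R$. Put $\Lambda_0=R$ and

$$z_i=\sum_{r=0}^{i-1}\Lambda_rv_r,\qquad F_i=2+\sum_{r\ge i}(\xi\varepsilon_r\Lambda_r-\zeta^2\varepsilon_r^2)\in[2,\,2+2\Sigma_i].$$

Add $F_i$ to the values of stage $i$. Translate stage 1 so that its point $o_0$ is $z_1$. Translate each later stage so that it begins where the last step of the preceding stage ends.

The directions in the first round of stage $i+1$ are computed from the last iteration of stage $i$. This is allowed, because the incoming gradient, divided by $\varepsilon_{i+1}$, has norm at most $8T_{i+1}$.

Let $\hat z_i$ be the resulting position of $o_0$ in stage $i$. By (11) and B2,

$$(\hat z_r-z_r)-(\hat z_i-z_i)=O(\eta^2\varepsilon_i/H_i)\qquad(r\ge i). \tag{14}$$

To a point $x$ in round $l$ of stage $i'$, associate the polygon point $z=z_{i'}+l\varepsilon_{i'}h_{i'}v_{i'}$. The value assigned to $x$ is

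$$F_{i'}-\xi\varepsilon_{i'}\|z-z_{i'}\|+O(\eta\varepsilon_{i'}^2). \tag{15}$$

This is at least $2-\zeta^2-O(\eta)\ge1$. Also $\|x_0\|=R+O(\eta)$, so (i) holds.

At the end of stage $i$, the next value exceeds that of the continued run by $(\zeta^2+O(\eta))\varepsilon_i^2$. Hence (iii) follows from Lemma 4(ii).

Since $\varepsilon_iH_i$ is nonincreasing, (8) gives the gradient bound in (ii). Gaps within a stage are covered by Lemma 4(i). For the other pairs it suffices, by the gradient bound $O(\varepsilon_iH_i/\eta)$ from (8), to show that the gap is at least $\zeta^2\varepsilon^2/2$. Here $\varepsilon$ is the scale $\varepsilon_i$ of the earlier stage.

Take a plane $\phi$ of stage $i$, arising from $g\in\{u,c,b,a\}$, and a point $x$ of stage $i'\ne i$. By (11), (12) and (14),

$$\phi(x)\le F_i+\varepsilon_i(-\xi v_i+g^{(3)}n_i)^T(z-z_i)+\varepsilon_ig^{(2)}Z+O(\eta\varepsilon^2), \tag{16}$$

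where $Z=\zeta\max\{0,\varepsilon_{i'}\lambda_{i'}-\varepsilon_i\lambda_i\}$.

*Case 1: $i'>i$.* Here $Z=0$, and $z-z_i=\sum_{r=i}^{i'}\Lambda_r'v_r$, where $\Lambda'_r\ge0$ is the length traversed on side $r$. By B1 and B2,

$$\varepsilon_i(-\xi v_i+g^{(3)}n_i)^Tv_r\le-\xi\varepsilon_r.$$

So $\phi(x)\le F_i-\xi\sum_r\varepsilon_r\Lambda_r'+O(\eta\varepsilon^2)$. By (15), the value at $x$ is

$$F_i-\xi\sum_r\varepsilon_r\Lambda_r'+\zeta^2\sum_{r=i}^{i'-1}\varepsilon_r^2+O(\eta\varepsilon^2).$$

The gap is at least $(\zeta^2-O(\eta))\varepsilon^2$.

*Case 2: $i'<i$.* Here $Z\le\varepsilon$, and $z_i-z=\sum_{r=i'}^{i-1}\Lambda_r'v_r$ with every $\Lambda_r'\ge h_{i'}\varepsilon$. By B1,

$$n_i^T(z_i-z)\ge h_{i'}\varepsilon/(\eta Y_i).$$

Since $g^{(2)}=O(g^{(3)}/Y_i)$, the terms of (16) containing $g^{(2)}$ and $g^{(3)}$ have a nonpositive sum. Hence $\phi(x)\le F_i+\xi\varepsilon_i\sum_r\Lambda_r'+O(\eta\varepsilon^2)$. By (15), the gap is at least

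$$\sum_{r=i'}^{i-1}\big[\xi(\varepsilon_r-\varepsilon_i)\Lambda_r'-\zeta^2\varepsilon_r^2\big]-O(\eta\varepsilon^2)\ge\Big(\frac{\xi^2}2-\frac{4\zeta^2}3-O(\eta)\Big)\varepsilon^2\ge\frac{\varepsilon^2}4.$$

*Case 3: the triple $*$.* Its plane is zero, so its gaps at the other points are at least 1. Conversely, since $\hat z_1=z_1$, (16) holds at $x=z=0$ with $Z=0$ and error $O(\eta)$. We have $\varepsilon_i\|z_i\|\le2\delta_i$, and by (9), B1 and B3,

$$\varepsilon_ig^{(3)}n_i^Tz_i\ge\frac{\varepsilon_iT_i\Lambda_{i-1}}{2\eta Y_i}\ge\frac{T_i\delta_i}{4\eta Y_i}\ge\frac{1+\Sigma_i}{4\eta}.$$

Thus $\phi(0)\le3+4\Sigma_i-(1+\Sigma_i)/(4\eta)\le-1$, and this gap is also at least 1. ∎

### Three problems

From now on $\eta$ is fixed. We apply Lemmas 3 and 5 to three choices of data. In each case the interpolating function has minimizer $x_*=0$ and minimum zero.

**Theorem 2** For all $L\ge L_0$ and $k\ge1$,

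$$W_L(k)\ge\tfrac1{16}\,k^{-C_2L^{-1/12}}.$$

This is witnessed by a function of $\lfloor\log_2k\rfloor+4$ variables, which depends on $k$ and $L$.

**Proof:** Let $I=\lfloor\log_2k\rfloor+1$ and $m=I+1$. With an orthonormal basis $\mathbf e_0,\dots,\mathbf e_I$ of $R^m$, put

$$v_0=\mathbf e_0,\qquad v_i=\tfrac12v_{i-1}+\tfrac{\sqrt3}2\mathbf e_i,\qquad n_i=(2v_{i-1}-v_i)/\sqrt3.$$

Then $v_i^Tv_r=2^{-|i-r|}$. So B1 holds, with $Y_i=Y=2/(\sqrt3\,\eta)$.

Define $T_i=T$ by $L=Y^2T^{12}/(2\eta^5)$, and put $\mu=2Y/T$. This is a constant multiple of $L^{-1/12}$, and $\mu\le1$ for $L\ge L_0$. Take

$$R=(1+\mu)^I,\qquad\delta_i=\mu(1+\mu)^{I-i}.$$

Then $\varepsilon_i=\mu(2+2\mu)^{-i}$ and $1+\Sigma_i=(1+\mu)^{I-i+1}\le2\delta_i/\mu$, so B2 and B3 hold.

Lemmas 3 and 5 give a convex function with $L$-Lipschitz gradient and $\|x_0-x_*\|\le2R$. Since $k<2^I$, it has $f(x_k)\ge1$. Therefore

$$W_L(k)\ge\tfrac14(1+\mu)^{-2I}\ge\tfrac1{16}\,k^{-3\mu}.\qquad∎$$

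The other two problems use $m=2$. For angles $1\ge\varphi_0>\varphi_1>\dots\ge0$, take

$$v_i=(\cos\varphi_i,\sin\varphi_i),\qquad n_i=(-\sin\varphi_i,\cos\varphi_i),$$

$$R=1,\qquad\delta_i=\varphi_{i-1}-\varphi_i,\qquad T_i=2Y_i/\delta_i. \tag{17}$$

Here $Y_i=1/(\eta\sin\delta_i)$ and $H_i=64Y_i^7\delta_i^{-6}$. Condition B1 holds because $\cos1>1/2$ and $n_i^Tv_r=\sin(\varphi_r-\varphi_i)$. Condition B3 holds because $\Sigma_i\le1$.

**Theorem 3** For every $L\ge L_0$ there are a convex function on $R^4$ with $L$-Lipschitz gradient and minimizer $x_*$, and a point $x_0$ with $\|x_0-x_*\|\le2$, such that

$$f(x_k)-f(x_*)\ge1\qquad\text{for all }k\le\exp(C_3L^{1/26}).$$

**Proof:** Use (17) with finite $I$ and $\varphi_i=1-i/I$. Then B2 holds and $H_i\le A_4I^{13}$. Let $I$ be the largest integer with $A_4^2I^{26}\le2\eta^5L$. Lemmas 3 and 5 give the assertion for all $k\le2^I$. ∎

We do not claim that the power $1/26$ is best possible in four variables.

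**Theorem 4** There are a convex function on $R^4$ with a minimizer $x_*$, whose gradient is globally Hölder continuous with every exponent in $(0,1)$, and a starting point for which

$$g_k\to0,\qquad\|x_k\|\to\infty,\qquad f(x_k)-f(x_*)\ge1\quad\text{for all }k.$$

**Proof:** Use (17) with $I=\infty$ and $\varphi_i=1/(i+100)$. Then $1\le\delta_i/\delta_{i+1}\le1.02$ and $1\le H_{i+1}/H_i\le1.02^{13}<2$, so B2 holds.

The numbers $H_i$ grow polynomially, while $\varepsilon_i\le2^{-i}$. Hence for each integer $r\ge1$,

$$M_r=1+\sup_i\ 3\eta^{-5}H_i^2(\varepsilon_iH_i/\eta^2)^{1/r}<\infty.$$

Define the differentiable, strictly convex function

$$\psi(g)=\sum_{r\ge1}2^{-r}M_r^{-1}\|g\|^{2+1/r}.$$

The Hessian of $\|g\|^{2+1/r}$ has norm at most $6\|g\|^{1/r}$. So, with $i$ as in Lemma 5(ii),

$$V(g_j,g_k)\le\eta^5\|g_j-g_k\|^2/H_i^2\le Q_{jk},$$

and Lemma 3 applies.

For $\nu\ge2$ we have the standard inequality

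$$(\|g\|^{\nu-2}g-\|g'\|^{\nu-2}g')^T(g-g')\ge2^{2-\nu}\|g-g'\|^\nu.$$

Together with (7), it shows that $\nabla f$ is Hölder continuous with exponent $r/(r+1)$ for every $r$. As $\nabla f$ is bounded, every exponent in $(0,1)$ follows.

Lemma 5 gives $f(x_k)\ge1$ and $g_k\to0$. Finally, $1\le f(x_k)\le\|g_k\|\,\|x_k\|$ by convexity, so $\|x_k\|\to\infty$. ∎

**Remark 2** This function satisfies the hypotheses of Theorem 1 in [1]. That theorem therefore cannot be strengthened to convergence of the values to the minimum, even for convex functions with a minimizer. By our Theorem 1, a Lipschitz gradient does give this convergence, so the Hölder exponent in Theorem 4 cannot be raised to one.

**Remark 3** The failure depends on the denominator introduced in [1]. Suppose that $\beta_k^Z$ is used in the direction (3), and assume only A1. Then $\|d_k\|\le G_k+G_k^2/G_{k-1}$, so

$$\|w_k\|\le D_k\,(1/G_k+1/G_{k-1}).$$

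If $\Delta_k\ge\Delta>0$ for all $k$, then $\bar R_k=\max_{j\le k}R_j$ satisfies $\bar R_{k+1}\le(1+2D_k/\Delta)\bar R_k$ and is bounded. Hence $G_k$ is bounded above and away from zero, and $d_k$ is bounded. Uniform continuity of $\nabla f$ on bounded sets then keeps $\alpha_k$ away from zero, contradicting $\sum D_k<\infty$. With Zhang's parameter, therefore, $f(x_k)\to f(x_*)$ under A1 alone.
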